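# The Exact Loss of Frame-skipping and a Minimax-optimal Rule for Repeating Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that has learned an $\epsilon$-accurate action value function may repeat each greedy action for $d$ steps. Kalyanakrishnan *et al.* bound the resulting loss in terms of a task's "price of inertia" $\Delta$. We determine the worst case of this loss exactly. The coefficient of $\Delta$ falls by a factor of about $2H/d$, where $H$ is the effective horizon, while the published dependence on $\epsilon$ needs a correction. The exact formula shows that no fixed $d$ guarantees a loss below $H\min\{\Delta,2\epsilon\}$. We then pass this barrier. We define a "marginal" price of inertia $\kappa\le\Delta$, and analyse a rule that repeats an action until the observed return falls too far behind its forecast. The rule needs no model and no further learning. On deterministic tasks with $q$ actions, it loses $O(H\sqrt{q\epsilon\kappa}+q\epsilon)$. For general stochastic tasks, we obtain upper and lower bounds on the loss of the best possible agent that agree up to an absolute constant, for all values of the parameters.

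## 1 Introduction

Many reinforcement learning algorithms output an estimate $\hat Q$ of the optimal action value function of a Markov Decision Problem (MDP). If the estimate is off by $\epsilon$, acting greedily can cost $2\epsilon H$, where $H=1/(1-\gamma)$ and $\gamma$ is the discount factor [2]. This guarantee deteriorates as the clock runs faster: $H$ grows, and the differences between actions sink below $\epsilon$ [3]. A popular remedy is *frame-skipping*, under which each selected action is held for $d$ steps [4].

Kalyanakrishnan *et al.* [1] study the greedy policy $\hat\pi_d$ with frame-skip $d$ on an MDP $M$ whose price of inertia is $\Delta_M$. Their main theorem asserts that

$$\|V^\star-V^{\hat\pi_d}\|_\infty\le \Delta_M\,C_1(\gamma,d)+\frac{\gamma^d}{1-\gamma^d}\,C_2(M,\hat Q).\tag{1}$$

Their proof gives $C_2=2\epsilon$ and $C_1=\frac{1+\gamma^d}{1-\gamma^d}C_3$, where $C_3=\frac{1-\gamma^{d-1}}{(1-\gamma)(1-\gamma^d)}$. They close by asking how $d$ might be adapted within an episode.

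We improve this theorem in two steps. First, we show that the exact worst-case loss of $\hat\pi_d$ is

$$\Delta_M C_3+\frac{2\epsilon}{1-\gamma^d}.$$

Second, we ask how small a loss *any* agent holding $\hat Q$ can guarantee. Suppose there are $q$ actions, and let $\Delta$, $\kappa$, and $\sigma^2$ bound the price of inertia, its marginal version, and the one-step noise variance. Up to an absolute constant, the answer is

$$\epsilon+H\min\Big\{\Delta,\ \epsilon,\ \sqrt{q\epsilon\kappa}+(q\sigma^2\kappa)^{1/3}+\frac{q\epsilon}{H}+\sigma\sqrt{\frac qH}\Big\}.$$

The first two entries of the minimum correspond to $d=\infty$ and $d=1$. The third is achieved by choosing the length of each repetition on-line, and it can be smaller than both by an unbounded factor.

We review related work in Section 2 and fix definitions in Section 3. Section 4 treats a fixed frame-skip. Section 5 presents the adaptive rule and our main theorem, and Section 6 concludes. The constructions for the lower bounds are in the appendices.

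## 2 Literature Survey

The cost of repeating actions when values are known *exactly* has received much attention. Kalyanakrishnan *et al.* [1] prove the tight bound $\Delta_MC_3$, and our Lemma 2 refines their argument. Metelli *et al.* [5] give bounds for Lipschitz MDPs and analyse fitted Q-iteration with persistent actions. Zhong and Ouyang [7] find the leading-order cost of holding actions in jump processes as the holding time vanishes. For general open-loop action sequences, Li *et al.* [8] obtain tight bounds under conditions on the training data. These works do not determine the best use of an estimate known only to be $\epsilon$-accurate in max norm.

Closer to our question, Mladenov *et al.* [6] show that when $Q^\star$ changes little along every transition, repetition amplifies the differences between actions and so protects against estimation error. Parts (b) and (c) of our Theorem 3 quantify this mechanism exactly. The same authors obtain adaptive repetition by solving a modified MDP with a switching cost. Repetition lengths have also been learned [9, 10], or tied to the distance the state has moved [11]. Our rule instead watches accumulated temporal difference errors. Li *et al.* [12] use such errors for a different purpose, to arbitrate between learned advice and a robust baseline.

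Keeping a choice until it disappoints is an old idea in the study of bandits [13]. The closest relative of our rule is the threshold policy of Kim *et al.* [14] for infinitely many rotting arms, whose regret has a similar cube-root term. The two terms of our rate that involve $\sigma$ are the familiar rates for stationary and drifting bandits [15, 16], and our lower bound for these two terms follows the standard argument.

Three features separate our upper bound from the bandit setting. The agent's actions move the state, the actions it is not playing may change in quality arbitrarily fast, and each step's feedback may carry a bias larger than the signal. To our knowledge, the upper bound in this setting and the matching lower bound for the terms in $\epsilon$ are new.

## 3 Problem Definition

### 3.1 Background: MDPs

Let $M=(S,A,R,T,\gamma)$ be a finite MDP with $q=|A|\ge2$ and $\gamma\in(0,1)$. Rewards may be random, with mean $R(s,a)$ and finite variance. We write $V^\star$ and $Q^\star$ for the optimal value and action value functions, and put

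$$h_n=\sum_{t<n}\gamma^t,\qquad H=h_\infty=\frac1{1-\gamma},\qquad g(s,a)=V^\star(s)-Q^\star(s,a).$$

We call $g(s,a)\ge 0$ the *gap* of $a$ at $s$. Along a trajectory $s_0,a_0,r_0,s_1,\dots$, let

$$g_t=g(s_t,a_t),\qquad \xi_t=r_t+\gamma V^\star(s_{t+1})-Q^\star(s_t,a_t).$$

Given the history up to and including $a_t$, the noise $\xi_t$ has mean zero. We denote by $\sigma_M^2$ its largest variance over state-action pairs; on deterministic tasks $\sigma_M=0$. Telescoping gives

$$V^\star(s_0)-\sum_{t<n}\gamma^tr_t-\gamma^nV^\star(s_n)=\sum_{t<n}\gamma^t(g_t-\xi_t).\tag{2}$$

The *loss* of an agent is the maximum over $s_0$ of $V^\star(s_0)-\mathbb E\sum_t\gamma^tr_t$. By (2), this difference equals $\mathbb E\sum_t\gamma^tg_t$, which is the performance difference identity [17]. We use it in the following form.

**Lemma 1.** *Suppose stopping times divide an agent's play into runs, each of length $\nu\in\{1,2,\dots,\infty\}$. Suppose every run satisfies*

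$$\mathbb E\sum_{t<\nu}\gamma^tg_t\le c\,\mathbb E h_\nu,$$

*where time is counted from the start of the run and expectations are conditioned on the history at that point. Then the loss is at most $cH$.*

*Proof.* Let run $i$ start at time $\tau_i$ and have length $\nu_i$. Multiply its inequality by $\gamma^{\tau_i}$, take expectations, and sum over $i$. On every trajectory, $\sum_i\gamma^{\tau_i}h_{\nu_i}=H$. ∎

### 3.2 Frame-skipping

Let $Q^\star(s,a^d)$ be the value of playing $a$ for $d$ steps from $s$ and behaving optimally afterwards. Let $M_d$ be the MDP, with discount factor $\gamma^d$, in which one action stands for $d$ repetitions in $M$. Given $\hat Q:S\times A\to\mathbb R$, write $\hat V(s)=\max_a\hat Q(s,a)$. We consider two problems.

**Fixed-skip problem.** Every $d$ steps, the agent selects a greedy action, breaking ties arbitrarily, and plays it $d$ times. There are three variants.

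- **(a)** The agent is greedy for $\hat Q$, and $\|\hat Q-Q^\star\|_\infty\le\epsilon$. This is the setting of (1).
- **(b)** The agent is greedy for $\hat Q$, and $\|\hat Q-Q^\star_{M_d}\|_\infty\le\epsilon$. This models learning with frame-skip $d$.
- **(c)** Again $\|\hat Q-Q^\star\|_\infty\le\epsilon$, but the agent is greedy for the backup $\tilde Q(s,a)=\mathbb E[\sum_{t<d}\gamma^tr_t+\gamma^d\hat V(s_d)]$, in which $a$ is repeated from $s_0=s$.

**Adaptive problem.** The agent receives $\hat Q$ with $\|\hat Q-Q^\star\|_\infty\le\epsilon$, together with the numerical parameters of the problem, but not $R$ or $T$. It may choose each action as any randomised function of the states, actions, and rewards observed so far. In particular, it may continue to learn.

## 4 Control with a Fixed Frame-skip

### 4.1 Marginal price of inertia

Let $s'\sim T(s,a,\cdot)$. The price of inertia [1] is

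$$\Delta_M=\max_{s,a}\{Q^\star(s,a)-Q^\star(s,a^2)\}=\max_{s,a}\ \gamma\,\mathbb E\,g(s',a).$$

It charges the whole gap of a repeated action, even if the action was equally poor before it was repeated. We define the *marginal price of inertia* to charge only the increase:

$$\kappa_M=\max_{s,a}\{\gamma\,\mathbb E\,g(s',a)-g(s,a)\}.$$

Gaps are non-negative and vanish at optimal actions, so $0\le\kappa_M\le\Delta_M$. For $0\le\kappa\le\Delta$ and $\sigma\ge0$, let $\mathcal M(\Delta,\kappa,\sigma)$ be the class of finite MDPs with the given $q$ and $\gamma$ such that $\Delta_M\le\Delta$, $\kappa_M\le\kappa$, and $\sigma_M\le\sigma$. Taking $\kappa=\Delta$ makes the second condition redundant.

A "dial" task shows how far apart the two prices can be. Its states are $\mathbb Z_N$, with $N$ a multiple of $4$, and $\gamma=1-1/N$. Both actions, $+$ and $-$, lead from $i$ to $i+1$, with rewards $\pm\frac1N\sin(2\pi i/N)$. Thus $N$ plays the part of the frame rate, and all values lie in $[-1,1]$. Since $g(i,\pm)=\frac2N\max\{0,\mp\sin(2\pi i/N)\}$, we have

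$$H=N,\qquad\Delta_M=2\gamma/N,\qquad\kappa_M\le4\pi/N^2.$$

The state changes very gradually, yet $\Delta_MH$ is comparable to the entire range of values.

### 4.2 Value deficit of a single run

For $x\ge0$, define

$$y_0(x)=x,\qquad y_{j+1}(x)=\frac{\min\{\Delta,\ y_j(x)+\kappa\}}{\gamma},\qquad\Phi_d(x)=\sum_{j<d}\gamma^jy_j(x).\tag{3}$$

Induction on $j$ shows that $\gamma^jy_j(x)=\min\{\gamma^{j-1}\Delta,\ x+\kappa h_j\}$ for $j\ge1$. Hence

$$\Phi_d(x)=x+\sum_{j=1}^{d-1}\min\{\gamma^{j-1}\Delta,\ x+\kappa h_j\}.\tag{4}$$

**Lemma 2.** *If $M\in\mathcal M(\Delta,\kappa,\sigma)$ and $g(s,a)\le x$, then $V^\star(s)-Q^\star(s,a^d)\le\Phi_d(x)$.*

*Proof.* Repeat $a$ from $s$. By (2), the left side equals $\sum_{j<d}\gamma^j\,\mathbb Eg_j$. The definitions of the two prices give $\gamma\,\mathbb Eg_{j+1}\le\min\{\Delta,\mathbb Eg_j+\kappa\}$. By induction, $\mathbb Eg_j\le y_j(x)$. ∎

### 4.3 Analysis of control with a fixed frame-skip

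**Theorem 3.** *For every $d\ge1$ and $\epsilon\ge0$, the largest possible loss in the fixed-skip problem over $\mathcal M(\Delta,\kappa,\sigma)$ is exactly*

$$\text{(a)}\ \ \frac{\Phi_d(2\epsilon)}{1-\gamma^d},\qquad\text{(b)}\ \ \frac{\Phi_d(0)+2\epsilon}{1-\gamma^d},\qquad\text{(c)}\ \ \frac{\Phi_d(0)+2\gamma^d\epsilon}{1-\gamma^d}.$$

*Each value is attained on a deterministic MDP.*

*Proof.* Suppose the action $\hat a$ selected at each state $s$ satisfies $V^\star(s)-Q^\star(s,\hat a^d)\le B$. Then Lemma 1, with $c=B/h_d$, bounds the loss by $B/(1-\gamma^d)$.

In (a), $g(s,\hat a)\le2\epsilon$, so Lemma 2 gives $B=\Phi_d(2\epsilon)$.

For (b), apply (a) twice. With $\epsilon=0$, it gives $V^\star-V^\star_{M_d}\le\Phi_d(0)/(1-\gamma^d)$. Applied to $M_d$ with frame-skip $1$, it shows that the agent's value is within $2\epsilon/(1-\gamma^d)$ of $V^\star_{M_d}$.

In (c), $|\tilde Q(s,a)-Q^\star(s,a^d)|\le\gamma^d\epsilon$ for all $a$. Hence $Q^\star(s,\hat a^d)\ge Q^\star(s,a^d)-2\gamma^d\epsilon$ for all $a$. Taking $a$ optimal at $s$ and using Lemma 2 gives $B=\Phi_d(0)+2\gamma^d\epsilon$.

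Appendix A shows that all three bounds are attained. ∎

When $\kappa=\Delta$, (4) reduces to $\Phi_d(x)=x+\Delta h_{d-1}$. We obtain the sharp form of (1).

**Corollary 4.** *For every MDP $M$, every $d\geq 1$, and every $\hat Q$ with $\|\hat Q-Q^\star\|_\infty\le\epsilon$,*

$$\|V^\star-V^{\hat\pi_d}\|_\infty\le\Delta_M\frac{1-\gamma^{d-1}}{(1-\gamma)(1-\gamma^d)}+\frac{2\epsilon}{1-\gamma^d}.$$

*No smaller function of $(\Delta_M,\epsilon,\gamma,d)$ that is non-decreasing in $\Delta_M$ is a valid bound.*

**Comparison with (1).** For $d\ge2$, the coefficient of $\Delta_M$ is smaller by the factor $(1+\gamma^d)/(1-\gamma^d)$, which is about $2H/d$ when $d\ll H$.

On the other hand, our second term lacks the factor $\gamma^d$, and necessarily so. Consider a state whose two actions pay $0$ and $-1$, both leading to an absorbing state with no reward. Here $\Delta_M=0$. If $\hat Q$ prefers the second action, the loss is $1$ for every $d$, whereas the right side of (1) tends to $0$. Thus (1) does not hold as stated. Its proof uses the greedy-loss bound $2\gamma\epsilon/(1-\gamma)$, which is valid for lookahead on approximate *state* values but not for approximate action values. Variant (c) shows that one backup restores the claimed factor $\gamma^d$, and retains our smaller coefficient of $\Delta_M$.

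**The best fixed $d$.** The sequence $y_j(2\epsilon)$ is monotone, since it iterates a non-decreasing map. The loss in (a) is $H$ times a weighted average of its first $d$ terms, and so is monotone in $d$. In the setting of (1), therefore, the best worst-case guarantee is obtained at $d=1$ or as $d\to\infty$.

Moreover, $y_j(2\epsilon)\ge\min\{\Delta,2\epsilon\}$ for all $j$. Hence, for every $d$, and even if $\kappa=\sigma=0$,

$$\text{worst-case loss of }\hat\pi_d\ \ge\ H\min\{\Delta,2\epsilon\}.\tag{5}$$

Intermediate values of $d$ do help in (b) and (c). Using $\Phi_d(0)\le\kappa(d-1)h_d$ and $1/(1-\gamma^d)\le1+H/d$, both losses are at most $2\epsilon+H(2\epsilon/d+\kappa(d-1))$. For $\epsilon,\kappa>0$, taking $d=\lceil\sqrt{2\epsilon/\kappa}\,\rceil$ gives $2\epsilon+2H\sqrt{2\epsilon\kappa}$. However, (b) requires learning a different function, and (c) requires a model. We next dispense with both.

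## 5 Control with Adaptive Repetition

### 5.1 Monitored repetition

Estimation errors telescope. The return over a stretch of any length can be compared with its forecast using just two entries of $\hat Q$, and so with a bias of at most $2\epsilon$. Gaps that are individually invisible thus become visible once they accumulate.

Fix $\epsilon>0$, $M\in\mathcal M(\Delta,\kappa,\sigma)$, and a tolerance $\lambda>0$. Our rule, *monitored repetition*, proceeds in runs. Count time from the start of the current run, let $a$ be its action, and define

$$\hat Z_n=\hat V(s_0)-\sum_{t<n}\gamma^tr_t-\gamma^n\hat Q(s_n,a),\qquad\theta_n=2\epsilon+\frac{6\sigma^2}\lambda+\lambda h_{n+1}.$$

1. Draw $a$ uniformly from the actions for which $\hat Z_0\le\theta_0$.
2. Repeat $a$ until the first time $\nu\ge1$ at which $\hat Z_\nu>\theta_\nu$.
3. Begin a new run from $s_\nu$.

By (2),

$$|\hat Z_n-Z_n|\le2\epsilon,\quad\text{where}\quad Z_n=\sum_{t\le n}\gamma^tg_t-\sum_{t<n}\gamma^t\xi_t.\tag{6}$$

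In particular, every action that is optimal at $s_0$ is eligible in step 1. We show that no run is too expensive for its length, and that runs are long on average.

**Lemma 5.** *Every run satisfies*

$$\mathbb E\sum_{t<\nu}\gamma^tg_t\le4\epsilon+\frac{25\sigma^2}{4\lambda}+2\lambda\,\mathbb Eh_\nu.$$

*Proof.* For $n<\nu$, (6) gives $Z_n\le\theta_n+2\epsilon$. Take $n=\nu-1$, or let $n\to\infty$ if $\nu=\infty$. In either case,

$$\sum_{t<\nu}\gamma^tg_t\le4\epsilon+\frac{6\sigma^2}\lambda+\lambda h_\nu+\sum_{t<\nu}\gamma^t\xi_t+\Big(\sum_{t<\nu}\gamma^{2t}\xi_t^2\Big)^{1/2}.$$

For finite $\nu$, we have added the term $\gamma^{\nu-1}\xi_{\nu-1}$ to the noise sum, and the square root compensates for it.

The event $\{t<\nu\}$ is determined before $\xi_t$ is drawn, and $\sum_t\gamma^t\,\mathbb E|\xi_t|\le\sigma H<\infty$. Hence $\mathbb E\sum_{t<\nu}\gamma^t\xi_t=0$ and $\mathbb E\sum_{t<\nu}\gamma^{2t}\xi_t^2\le\sigma^2\,\mathbb Eh_\nu$. By Jensen's inequality, the square root has expectation at most

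$$\sigma\sqrt{\mathbb Eh_\nu}\le\lambda\,\mathbb Eh_\nu+\frac{\sigma^2}{4\lambda}.\qquad∎$$

Let $\ell(\lambda)=\min\{H,\lambda/\kappa\}$, with $\lambda/0=\infty$. Informally, this is how long an optimal action keeps its gap below $\lambda$.

The next proof uses the inequality of Dubins and Savage [18]. Let $(W_n)$ be a martingale with $W_0=0$, and let $v_n$ be the sum of the conditional variances of its first $n$ increments. Then for $\alpha,\beta>0$,

$$\mathbb P(\exists n:\ W_n\ge\alpha+\beta v_n)\le\frac1{1+\alpha\beta}.$$

**Lemma 6.** *Every run satisfies $\mathbb Eh_\nu\ge\ell(\lambda)/(23q)$.*

*Proof.* With probability at least $1/q$, step 1 draws an action with $g_0=0$. Condition on such a draw, and imagine the action repeated forever. This process coincides with the run up to time $\nu$. Put $m=\lfloor\ell(\lambda)/10\rfloor$, so that $\gamma^t\ge1-t/H\ge0.9$ for $t\le m$.

By the definition of $\kappa_M$, the process $X_t=\gamma^tg_t+\kappa(m-t)$, $0\le t\le m$, is a non-negative supermartingale. Also $X_0=\kappa m\le\lambda/10$. By the maximal inequality, with probability at least $3/4$ we have $X_t\le0.4\lambda$ for all $t\le m$. On this event, $g_t\le\lambda/2$ for all $t\le m$.

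The martingale $W_n=-\sum_{t<n}\gamma^t\xi_t$ has $v_n\le\sigma^2h_n$. Take $\alpha=6\sigma^2/\lambda$ and $\beta=\lambda/(2\sigma^2)$. With probability at least $3/4$,

$$W_n\le\frac{6\sigma^2}{\lambda}+\frac{\lambda h_n}2\quad\text{for all }n.$$

If $\sigma=0$, this holds trivially.

Both events occur with probability at least $1/2$. Then $Z_n\le6\sigma^2/\lambda+\lambda h_{n+1}$ for all $n\le m$. By (6), $\hat Z_n\le\theta_n$ for these $n$, so $\nu\ge m+1$. Consequently,

$$\mathbb Eh_\nu\ge\frac{h_{m+1}}{2q}\ge\frac{0.9(m+1)}{2q}\ge\frac{\ell(\lambda)}{23q}.\qquad∎$$

### 5.2 Analysis of control with adaptive repetition

Define

$$\lambda_\star=\max\Big\{\sqrt{q\epsilon\kappa},\ \ \frac{q\epsilon}H,\ \ (q\sigma^2\kappa)^{1/3},\ \ \sigma\sqrt{\frac qH}\Big\},\qquad\rho=\min\{\Delta,\epsilon,\lambda_\star\}.$$

The following lower bound is proved in Appendix B. It applies to all agents, whether or not they repeat actions.

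**Proposition 7.** *For every agent in the adaptive problem, there exist $M\in\mathcal M(\Delta,\kappa,\sigma)$ and $\hat Q$ with $\|\hat Q-Q^\star\|_\infty\le\epsilon$ on which its loss is at least $\max\{\epsilon,H\rho/256\}$.*

Let $\mathrm{Loss}^\star$ be the infimum, over agents in the adaptive problem, of the supremum of the loss over such pairs $(M,\hat Q)$. We can now state our main result.

**Theorem 8.** *Let $\gamma\in(0,1)$, $q\ge2$, $\epsilon>0$, $\sigma\ge0$, and $0\le\kappa\le\Delta$. For every $M\in\mathcal M(\Delta,\kappa,\sigma)$ and every $\hat Q$ with $\|\hat Q-Q^\star\|_\infty\le\epsilon$, monitored repetition with $\lambda=\lambda_\star$ has loss at most $238H\lambda_\star$. Furthermore,*

$$\frac{\epsilon+H\rho}{257}\ \le\ \mathrm{Loss}^\star\ \le\ 238\,(\epsilon+H\rho).$$

*Proof.* By Lemmas 5 and 6, Lemma 1 applies with

$$c=2\lambda+\frac{23q}{\ell(\lambda)}\Big(4\epsilon+\frac{25\sigma^2}{4\lambda}\Big).$$

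Note that $1/\ell(\lambda)=\max\{1/H,\kappa/\lambda\}$. The first two entries in the definition of $\lambda_\star$ give $q\epsilon/\ell(\lambda_\star)\le\lambda_\star$. The last two give $q\sigma^2/(\lambda_\star\ell(\lambda_\star))\le\lambda_\star$. Hence $c\le(2+92+143.75)\lambda_\star\le238\lambda_\star$.

This proves the first claim, and also the upper bound on $\mathrm{Loss}^\star$ when $\rho=\lambda_\star$. If $\rho=\epsilon$, the agent acts greedily at every step and loses at most $2\epsilon H$. If $\rho=\Delta$, it repeats its first greedy action forever. By Lemma 2 with $d\to\infty$, it then loses at most $2\epsilon+\Delta H$.

Finally, Proposition 7 gives $\epsilon+H\rho\le(1+256)\,\mathrm{Loss}^\star$. ∎

If only the price of inertia is known, so that $\kappa=\Delta$, then $\lambda_\star\ge\min\{\Delta,\epsilon\}$. In this case Corollary 4, with $d=1$ or $d\to\infty$, is optimal among all agents up to a constant. Any further gain in order therefore requires more information about the task, such as $\kappa$.

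When $\lambda_\star\ll\min\{\Delta,\epsilon\}$, comparison with (5) shows that monitored repetition improves on the guarantee of every $\hat\pi_d$ by a factor of order $\min\{\Delta,\epsilon\}/\lambda_\star$.

The dial task exhibits this separation on a single instance. Take $\epsilon\le1$ and $N>1/\epsilon$. All gaps are below $2\epsilon$, so an $\epsilon$-accurate $\hat Q$ may prefer $+$ in every state. For every $d$, the policy $\hat\pi_d$ then plays $+$ forever and loses at least a positive absolute constant. Given the same $\hat Q$, monitored repetition loses $O(\sqrt\epsilon)$, regardless of the frame rate $N$.

## 6 Conclusion

We have found the exact worst-case loss of greedy control with a fixed frame-skip, and the order of the smallest loss that any agent can guarantee from an approximate action value function. When adaptivity improves this order, a simple stopping rule for repetition suffices. This gives one answer to the question in [1] about adapting $d$ within an episode.

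The rule has limitations. It needs upper bounds on $\epsilon$, $\kappa$, and $\sigma$, and we have not optimised its constants or tested it empirically. It also senses the state at every step, so it does not offer the savings in sensing that frame-skipping does. We leave open whether the same rate can be achieved with sparse sensing and unknown parameters.

## Appendix A: Tightness in Theorem 3

Both appendices use the following observation. If all mean rewards are non-positive and every state has an action with mean reward $0$, then $V^\star=0$, $Q^\star=R$, and $g=-R$.

We use actions $0$ and $1$; any further actions are copies of $1$. Fix $0\le u\le x$, and put $u_{-1}=0$ and $u_{+1}=u$. The states are triples $(f,j,b)$ with $f\in\{-1,+1\}$, $j\in\{0,\dots,d-1\}$, and $b\in\{0,1\}$. Rewards and transitions are deterministic, as follows.

| State | Action | Reward | Next state |
|---|---|---|---|
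| $(f,0,b)$ | $b$ | $0$ | $(-1,\ 1\bmod d,\ b)$ |
| $(f,0,b)$ | $1-b$ | $-x$ | $(+1,\ 1\bmod d,\ 1-b)$ |
| $(f,j,b)$, $j\ge1$ | $b$ | $-y_j(u_f)$ | $(f,\ (j+1)\bmod d,\ b)$ |
| $(f,j,b)$, $j\ge1$ | $1-b$ | $0$ | $(f,\ 0,\ 1-b)$ |

Playing $a$ at $s$ leads to a state $s'=(f',j',a)$. If $j'=0$, then $g(s',a)=0$. Otherwise, by (3), $\gamma g(s',a)=\min\{\Delta,\ y_{j'-1}(u_{f'})+\kappa\}$, and $y_{j'-1}(u_{f'})\le g(s,a)$. So the MDP lies in $\mathcal M(\Delta,\kappa,0)$.

From $(f,0,b)$, playing $b$ for $d$ steps costs $\Phi_d(0)$ and ends at $(-1,0,b)$. Playing $1-b$ for $d$ steps costs $x-u+\Phi_d(u)$ and ends at $(+1,0,1-b)$. An agent that always takes the second option loses

$$\frac{x-u+\Phi_d(u)}{1-\gamma^d}.$$

It remains to choose $x$, $u$, and $\hat Q$ so that this option is greedy.

**(a)** Take $x=u=2\epsilon$. Set $\hat Q=-\epsilon$ at states with $j=0$, and $\hat Q=Q^\star$ elsewhere.

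**(b)** Take $x=2\epsilon$ and $u=0$. All states with $j=0$ have the same optimal value in $M_d$, so at each of them the two values of $Q^\star_{M_d}$ differ by $2\epsilon$. Set $\hat Q$ to their midpoint there, and to $Q^\star_{M_d}$ elsewhere.

**(c)** Take $x=2\gamma^d\epsilon$, $u=0$, and $\hat Q=Q^\star+f\epsilon$. Then $\hat V=f\epsilon$, and at states with $j=0$ both actions have $\tilde Q=-\Phi_d(0)-\gamma^d\epsilon$.

In each case the second option is greedy, and its loss equals the stated bound. ∎

## Appendix B: Proof of Proposition 7

In each construction below, we draw an MDP at random from a finite family with a common state space and with $Q^\star\in[-2\epsilon,0]$. The agent receives $\hat Q\equiv-\epsilon$. It suffices to bound from below its average loss from a fixed start state.

**The bound $\epsilon$.** At the start state, one uniformly random action pays $0$ and the others pay $-2\epsilon$. All actions lead to an absorbing state with no reward. Here $\Delta_M=\kappa_M=\sigma_M=0$, and the average loss is $2\epsilon(1-1/q)\ge\epsilon$.

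This proves the proposition if $\rho=0$. It also does so if $\gamma<1/2$, since then $H\rho\le2\epsilon$. Assume henceforth that $\rho>0$ and $\gamma\ge1/2$, so that $\gamma^H\ge1/4$.

Put $\lambda=\rho/8$ and $\ell=\min\{H,\lambda/\kappa\}$. Then $\lambda\le\Delta$, $\lambda\le\epsilon/8$, and $\lambda\le\lambda_\star/8$. According as $\lambda_\star$ equals one of its first two entries or one of its last two, we have

$$\text{(I)}\quad\lambda\ell\le q\epsilon/8\qquad\text{or}\qquad\text{(II)}\quad\lambda^2\ell\le q\sigma^2/64.$$

We show in each case that the average loss is at least $H\lambda/32=H\rho/256$.

### B.1 Case (I) with $q\ge3$

Identify $A$ with $\mathbb Z_q$, and choose $K$ with $h_K\ge H/2$. A state $(t,b,y)$ records the time $t\le K$, the previous action $b$, and a number $y$ in the finite set $\{\lambda\}\cup\{\min\{j\kappa,\lambda\}:j\ge0\}$. The start state is $(0,0,\lambda)$. States with $t=K$ are absorbing, with no reward.

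Draw $z_0,\dots,z_{K-1}$ independently and uniformly from $\{1,\dots,q-1\}$. For $t<K$, action $a$ leads to $(t+1,a,y')$ as follows.

- If $a=b$, the reward is $-y$ and $y'=\min\{\lambda,y+\kappa\}$.
- If $a=b+z_t$, the reward is $0$ and $y'=0$.
- Otherwise, the reward is $-2\epsilon$ and $y'=\lambda$.

The gap of $a$ at the next state is at most $y'$. In all three cases, $y'\le\lambda\le\Delta$ and $y'\le g(s,a)+\kappa$. Hence every such MDP lies in $\mathcal M(\Delta,\kappa,0)$.

Define the potential

$$\psi(y)=\sum_{j\ge0}\gamma^j\max\{0,\lambda-y-j\kappa\}.$$

Then $\psi\ge0$, $\psi(\lambda)=0$, and, by (I), $\psi(0)\le\lambda(1+\ell)\le(q+1)\epsilon/8$. Let $Y_t$ be the third coordinate of $s_t$. We claim that for $t<K$, conditioned on the history and on $a_t$,

$$\mathbb Eg_t\ge\lambda+\gamma\,\mathbb E\psi(Y_{t+1})-\psi(Y_t).\tag{7}$$

If $a_t=b$, then (7) holds with equality, because $\psi(y)=\lambda-y+\gamma\psi(\min\{\lambda,y+\kappa\})$.

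If $a_t\ne b$, then $a_t=b+z_t$ with probability $1/(q-1)$, since $z_t$ is independent of the history and of $a_t$. The left side of (7) is then $2\epsilon(q-2)/(q-1)\ge\epsilon$. The right side is at most $\lambda+\psi(0)/(q-1)\le\epsilon/8+\epsilon/4$. This proves the claim.

Multiply (7) by $\gamma^t$, take expectations, and sum over $t<K$. Since $\psi(Y_0)=0$, the average loss is at least $\lambda h_K\ge H\lambda/2$.

### B.2 A block structure for the remaining cases

Divide time into blocks of length $D=\lceil\ell\,\rceil$, so that $D-1\le\ell\le H$. Each block has an independent, uniformly random secret action $z$. We shall arrange that at position $j\in\{0,\dots,D-1\}$ of a block, action $a$ has gap $w_j\mathbf 1[a\ne z]$. An absorbing state with no reward follows the last block.

- If $\ell=H$, we use one block, with $w_j=\lambda$.
- If $\ell<H$, we use many blocks, with $w_j=\lambda(j+1)/D$. In this case $\lambda/D\le\kappa$.

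All gaps are at most $\lambda\le\Delta$. No action's gap rises by more than $\kappa$ in one step, including across block boundaries. So $\Delta_M\le\Delta$ and $\kappa_M\le\kappa$.

Let $W=\sum_t\gamma^tw_{t\bmod D}$, summed over all steps in the blocks. In the first case, $W=\lambda h_D\ge(1-1/e)H\lambda$. In the second, $\gamma^j\ge1/4$ for $j<D$, so as the number of blocks grows, $W$ tends to

$$\frac H{h_D}\sum_{j<D}\gamma^jw_j\ \ge\ \frac HD\cdot\frac{\lambda(D+1)}8\ >\ \frac{H\lambda}8.$$

We may therefore assume $W\ge H\lambda/8$ with finitely many blocks. It now suffices to realise these gaps so that, at every step, the agent misses the secret with probability at least $1/4$.

**Case (II).** Here $\sigma>0$, and we follow the usual bandit argument [15, 16]. The state is the time. The reward is Gaussian with mean $-w_j\mathbf 1[a\ne z]$ and variance $\sigma^2$. This gives the required gaps, with $\sigma_M=\sigma$.

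Condition on the history before a block. Let $P_z$ be the joint law of the block's actions and its first $D-1$ rewards when the secret is $z$. Let $P_\varnothing$ be the corresponding law when every action has mean $-w_j$. By the chain rule for relative entropy and (II),

$$\sum_z\mathrm{KL}(P_\varnothing\,\|\,P_z)=\sum_z\sum_{j<D-1}P_\varnothing(a_j=z)\frac{w_j^2}{2\sigma^2}\le\frac{\ell\lambda^2}{2\sigma^2}\le\frac q{128}.$$

By the inequalities of Pinsker and Jensen, for each $j$,

$$\frac1q\sum_zP_z(a_j=z)\le\frac1q+\Big(\frac1{2q}\sum_z\mathrm{KL}(P_\varnothing\,\|\,P_z)\Big)^{1/2}\le\frac12+\frac1{16}.$$

So the secret is missed with probability greater than $1/4$.

**Case (I) with $q=2$.** We hide the secret by deferring rewards. The state records the current block and the actions played in it so far. Rewards are zero except at the last position of a block, where the agent receives

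$$-\sum_{i<D}\gamma^{\,i-D+1}w_i\mathbf 1[a_i\ne z].$$

This MDP is deterministic, and $V^\star=0$ at the start of every block. At position $j$, the optimal action value of $a_j$ is

$$-\sum_{i\le j}\gamma^{\,i-j}w_i\mathbf 1[a_i\ne z].$$

Hence the gaps are as required. By (I), the magnitude of this value is at most $4D\lambda\le4(\ell\lambda+\lambda)\le3\epsilon/2$, so $Q^\star\in[-2\epsilon,0]$.

Nothing the agent observes depends on $z$ until it has played the last action of the block. It therefore misses the secret with probability $1/2$ at every step.

In both cases the average loss is at least $W/4\ge H\lambda/32$, which completes the proof. ∎
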